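# Sharp Perturbation Schedules for Online Inference with N Support Points

Claude

*Autonomous unpublished manuscript*

In this paper we determine how fast the perturbation times $t_1<t_2<\cdots$ of an online estimation procedure can grow. Between two perturbations the procedure sees only the likelihood ratios of $N$ fixed points of $\mathbb R^d$. It must converge almost surely at rate $\log(t)^{a/2}t^{-1/2}$, for i.i.d. data, in every regular, three times differentiable model, possibly multi-modal or misspecified. The fastest growth that can be kept up at every perturbation is as follows: (i) for $2\le N\le d+1$, $t_{p+1}/t_p\approx\log(t_p)^{a/j}$ with $j=\lfloor d/(N-1)\rfloor$; (ii) for $N\ge d+2$, $t_{p+1}\approx t_p^{\lambda}$, where $\lambda^k=\lambda^{k-1}+1$ and $k=1+\lfloor d(d+1)/(2(N-d-1))\rfloor$; and (iii) for $N=d+1$, if the expected log-likelihood is differentiable with a single stationary point, $\log(t_{p+1}/t_p)\approx 2\sqrt{a\log t_p\log\log t_p/(d+1)}$. In each case we prove impossibility above the critical constant and give a bounded-memory procedure below it.

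**Keywords:** online inference, lower bounds, perturbed Bayesian inference, streaming data

## 1 Introduction

When a data stream is processed on parallel hardware, evaluating the likelihood at a fixed set of parameter values is cheap, whereas moving those values requires the processors to synchronize. The perturbed Bayesian inference of Gerber and Heine (2018) exploits this asymmetry. It applies exact Bayes updates on a finite support and moves, or *perturbs*, the support at geometrically spaced times. It converges almost surely at rate $\log(t)^{(1+\varepsilon)/2}t^{-1/2}$, even for multi-modal likelihoods, provided that the support has at least $K_\star^d$ points for a model dependent $K_\star\ge2$.

Gerber and Heine ask how the computational budget and the convergence rate are linked. We study this link for all procedures of the same kind. For every support size $N\ge2$ and every dimension $d$, we find how far apart the perturbations can be placed without losing their rate.

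### 1.1 Summary of the main results

Fix $a>0$ and let $r(t)=\log(t)^{a/2}t^{-1/2}$ and $D=d(d+1)/2$. We ask for an estimation error $O(r(t))$ at all times and for $t_{p+1}\ge t_p\rho(t_p)$ at all late perturbations. Under the assumptions of Section 3.1, the critical growth factors are the following.

| Models | Support size | Critical $\rho(t)$ |
|---|---|---|
| multi-modal | $2\le N\le d+1$ | $\log(t)^{a/j}$, with $j=\lfloor d/(N-1)\rfloor$ |
| one stationary point | $N=d+1$ | $\exp\big(2\sqrt{a\log t\log\log t/(d+1)}\big)$ |
| multi-modal | $N\ge d+2$ | $t^{\lambda_k-1}$, with $k=1+\lfloor D/(N-d-1)\rfloor$ |

Here $\lambda_k\in(1,2]$ solves $\lambda^k=\lambda^{k-1}+1$. Schedules of these three types make of order $\log t/\log\log t$, $\sqrt{\log t/\log\log t}$ and $\log\log t$ perturbations by time $t$.

Thus two points already allow a sparser schedule than the geometric one, in any dimension, and $d+2$ points allow exponentially fewer perturbations. If the support itself must stay within $O(r(t))$ of the target, as for a perturbed posterior distribution, the critical factor is $\log(t)^{a/(j+1)}$ for every $N\ge2$.

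### 1.2 Related approaches

Finite differences computed on common observations can give the rate $t^{-1/2}$ when the points move at every step (L'Ecuyer and Yin, 1998; Duchi et al., 2015). Gerber and Douc (2022) treat multi-modal likelihoods with particles that also move at every step.

Lower bounds on the number of rounds in stochastic optimization are due to Duchi et al. (2018) and Loginov et al. (2026). There the horizon is fixed and the number of distinct points per round may grow, so the thresholds in $N$ do not arise. Theorem 2(b) of the latter paper already shows that, with three derivatives, a round can essentially at most double the accuracy exponent. Corollary 1 below is an almost sure counterpart of that fact.

The numbers $\lambda_k$ are classical convergence orders of noise-free secant methods (Polak, 1974; Griewank et al., 2006), and Byrd et al. (1988) use spare parallel evaluations to refresh part of a Hessian. Our Scheme II adapts these ideas. Estimating a slope from deliberately displaced observations goes back to Venter (1967). To our knowledge, the matching lower bounds for all $(N,d)$, the exact cost of multi-modality and the intermediate regime at $N=d+1$ are new.

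The proofs also borrow four familiar devices: Gaussian conditioning under adaptive linear measurements (Traub et al., 1988), the need for dense sampling in global optimization (Törn and Žilinskas, 1989), determinants as a measure of accumulated information (e.g. Abbasi-Yadkori et al., 2011), and intersections of confidence regions (Goldenshluger and Nemirovski, 1997).

### 1.3 Set-up and preliminaries

A *problem* consists of positive densities $\{f_\theta,\theta\in\mathbb R^d\}$ and the law of an i.i.d. sequence $(Y_t)_{t\ge1}$. This law need not belong to the model. Let $\ell_\theta=\log f_\theta$, $M(\theta)=\mathbb E[\ell_\theta(Y_1)]$ and $\theta_\star=\arg\max M$.

**Definition 1.** An *$N$-point procedure* consists of a random seed and of measurable rules, the same for all problems, that produce finite times $0=t_0<t_1<\cdots$, supports $Z_p\in(\mathbb R^d)^N$ and estimates $\hat\theta_t$. At each time $t$ of *block* $p$, that is $t_{p-1}<t\le t_p$, it receives $\ell_\theta(Y_t)-\ell_{\theta'}(Y_t)$ for $\theta,\theta'\in Z_p$. Let $\mathcal F_t$ be generated by the seed and everything received up to time $t$. Each $t_p$ is a stopping time, $Z_p$ is $\mathcal F_{t_{p-1}}$-measurable and $\hat\theta_t$ is $\mathcal F_t$-measurable.

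Likelihood ratios are all that a Bayes update uses. Algorithm 1 of Gerber and Heine (2018) is therefore of this form, with its auxiliary points counted in $N$, whenever its mappings use the data only through the relative weights. Definition 1 puts no limit on memory.

**Definition 2.** On a given class of problems, a procedure is

- *$a$-accurate* if $|\hat\theta_t-\theta_\star|=O(r(t))$;
- *$a$-concentrating* if $\operatorname{dist}(\theta_\star,Z_p)=O(r(t_p))$;
- *$\rho$-sparse* if $t_{p+1}\ge t_p\rho(t_p)$ for all large $p$.

Each condition must hold almost surely for every problem in the class.

If a probability measure on the current support contracts almost surely at rate $r(t)$, then the procedure is $a'$-concentrating for every $a'>a$.

### 1.4 Additional notation and outline of the paper

Vector norms are Euclidean, $B(x,b)$ is a closed ball and $e_1,\dots,e_d$ is the standard basis. Let $\eta(t)=\sqrt{\log\log t/t}$, $r_p=r(t_p)$, $\eta_p=\eta(t_p)$ and $\Lambda_p=\log(t_p)^a$. The letter $C$ denotes finite, possibly random, constants that do not depend on time.

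Section 2 defines the procedures, Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Inference with sparse perturbations

All our procedures use the schedule
$$t_1=16,\qquad t_{p+1}=\lceil t_p\max\{4,\rho(t_p)\}\rceil. \tag{1}$$
Each runs a local scheme and restarts it when a test rejects. Each stores a bounded number of real numbers and counters.

### 2.1 Common ingredients

Block $p$ has a *centre* $x_p\in Z_p$, and unused points are placed at the centre. For a support point $x_p+hv$ with $|v|=1$, the *quotient* at time $t$ is
$$y=\frac{1}{h(t-t_{p-1})}\sum_{s=t_{p-1}+1}^t(\ell_{x_p+hv}-\ell_{x_p})(Y_s).$$
For $t<2t_{p-1}$ we set $\hat\theta_t=x_p$. Later in the block, $\hat\theta_t$ solves a linear system specified below, or equals $x_p$ if that system is singular. Unless stated otherwise, $x_{p+1}=\hat\theta_{t_p}$.

Fix unit vectors $v_1,\dots,v_D$ such that any $d$ of them are linearly independent and the numbers $W_i=v_i^\top Wv_i$ determine a symmetric matrix $W$. Generic vectors have both properties. We store a curvature estimate $\hat V$ through its entries $\hat V_i$.

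Let $(z_n,h_n)_{n\ge1}$ list every element of $\mathbb Q^d\times\mathbb Q_{>0}$ infinitely often. Some slots of the supports are reserved for *challengers*, and the $n$-th such slot holds $z_n$. All cyclic assignments of slots depend only on the block number.

A scheme is started from a pair $(z,h)$. Schemes I and III begin with a *warm-up* made of sweeps, the first of which has centre $z$. A sweep that starts at time $t$ with centre $x$ uses the step $h'=\max(h,t^{-1/5})$. Over $2D$ blocks it obtains the final quotients $y_i^\pm$ at the points $x\pm h'v_i$, one per block. It then defines $\hat V$ and the next centre $x'$ by
$$\hat V_i=-\frac{y_i^++y_i^-}{h'}\quad(i\le D),\qquad v_i^\top\hat V(x'-x)=\frac{y_i^+-y_i^-}{2}\quad(i\le d).$$
If $h\le t^{-1/5}$ the warm-up ends. Otherwise $h$ is replaced by $h^{3/2}$ and another sweep follows. For the schedules of these two schemes $\log t_p$ grows polynomially in $p$, so the warm-up always ends.

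### 2.2 Scheme I: $\rho(t)=\log(t)^\gamma$

Use at most $d+2$ points and let $j=\lfloor d/(N-1)\rfloor$. The points other than the centre are assigned cyclically to $d+1$ tasks, so any $j+1$ consecutive blocks perform every task.

- Task $i\le d$ uses the point $x_p+t_p^{-1}e_i$. From time $2t_{p-1}$ on, it overwrites a record $(g_i,x^{(i)})$ with its quotient and with $x_p$.
- Task $d+1$ rotates through a challenger and the directions $v_1,\dots,v_D$. For $v_i$ it uses the step $h=t_p^{-3/16}$ and sets $\hat V_i=-2y/h$ after the block.

The estimate solves $(\hat V(\hat\theta_t-x^{(i)}))_i=g_i$ for $i\le d$. The first $j+1$ blocks after the warm-up share one centre. After them the scheme is called *active*.

### 2.3 Scheme II: $N\ge d+2$ and $\rho(t)=t^{\lambda-1}$

Every block uses the points $x_p+t_p^{-1}e_i$, $i\le d$, whose quotients form a vector $g$. The remaining $N-d-1$ points, or $D+1$ of them if there are more, are assigned cyclically to a challenger and the directions $v_1,\dots,v_D$. Any $k$ consecutive blocks perform all these tasks.

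Direction $v_i$ uses the step $h=t_p^{-1/2}$. From time $2t_{p-1}$ on, it overwrites $\hat V_i$ with $2(g\cdot v_i-y)/h$. The estimate is $\hat\theta_t=x_p+\hat V^{-1}g$. If the scheme starts in block $p_1$, its first $k$ blocks have centre $z$, and it is active from block $(p_1+k)^2$.

### 2.4 Scheme III: $N=d+1$ and $\rho(t)=\exp(\gamma\sqrt{\log t\log\log t})$

Here every point is needed for the gradient. We take steps so long that the curvature biases the estimate by almost as much as the rate permits. The next block reveals this bias, and so improves the curvature estimate by a power of $\log t$. These gains multiply from block to block.

Choose $a_1<a_2<a$ with $\gamma^2<4a_1/(d+1)$. Let $I_p$ consist of the next $d$ indices in a cyclic pass through $1,\dots,D$, and put
$$\delta_{p,i}=\prod_{q<p:\ i\in I_q}\log(t_q)^{-a_1/2},\qquad h_{p,i}=\frac{\log(t_p)^{a_2/2}}{\sqrt{t_p}\,\delta_{p,i}}.$$
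Block $p$ uses the points $x_p+h_{p,i}v_i$, $i\in I_p$, with quotients $y_{p,i}$. The estimate solves
$$v_i^\top\hat V(\hat\theta_t-x_p)=y_{p,i}+\tfrac12h_{p,i}\hat V_i,\qquad i\in I_p. \tag{2}$$
The scheme is active from the second block after the warm-up. In each active block, just after time $s_p=\lceil\sqrt{t_{p-1}t_p}\rceil$, it uses the final quotients of the previous block in the simultaneous update
$$\hat V_i\leftarrow\frac{2}{h_{p-1,i}}\Big(v_i^\top\hat V(\hat\theta_{s_p}-x_{p-1})-y_{p-1,i}\Big),\qquad i\in I_{p-1}. \tag{3}$$

### 2.5 Restarts

The $n$-th *attempt* starts the scheme from $(z_n,h_n)$. Two tests are made at the end of each active block $p$. If either rejects, the next attempt starts in block $p+1$.

**Test 1.** Reject if the boxes $\{\theta:\|\theta-\hat\theta_t\|_\infty\le r(t)\}$, over the active times of this attempt, have empty intersection.

**Test 2.** In Schemes I and II, if the block has a challenger $\vartheta$, form $p$ disjoint groups of $n_p=\lfloor(t_p-t_{p-1})/p\rfloor$ consecutive observations. Reject if the average of $\ell_\vartheta-\ell_{x_p}$ exceeds $1/p$ in more than half of the groups. In Scheme III, reject if $\max_{i\in I_p}|y_{p,i}|>1/p$.

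## 3 Convergence results

### 3.1 Assumptions

**Assumption B1.** $M$ is finite, and $\sup_{|\theta-\theta_\star|\ge\epsilon}M(\theta)<M(\theta_\star)$ for all $\epsilon>0$.

**Assumption B2.** $\sup_\theta\mathbb P\big(|t^{-1}\sum_{s\le t}\ell_\theta(Y_s)-M(\theta)|\ge\epsilon\big)\to0$ for all $\epsilon>0$.

**Assumption B3.** On a ball $U$ around $\theta_\star$, the map $\theta\mapsto\ell_\theta(Y_1)$ is $C^3$. On $U$ its gradient is bounded by a variable $m_1(Y_1)$ with moments of all orders, and its third derivatives by an integrable $m_3(Y_1)$. The matrix $V=-\mathbb E[\nabla^2\ell_{\theta_\star}(Y_1)]$ is positive definite.

**Assumption B4.** $M$ is $C^1$ on $\mathbb R^d$ and $\theta_\star$ is its only stationary point. On every bounded set, $\theta\mapsto\ell_\theta(Y_1)$ has a square-integrable Lipschitz constant.

Let $\mathcal C$ be the class of problems satisfying B1–B3, and $\mathcal C_0$ the subclass that also satisfies B4. Assumptions A1–A7 of Gerber and Heine (2018) imply B2 and B3. The separation in B1 is also used in the proof of their Lemma S3.

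### 3.2 Point-estimators

**Theorem 1.** *Let $d\ge1$ and $a>0$.*

1. *Let $2\le N\le d+1$, $j=\lfloor d/(N-1)\rfloor$ and $\rho(t)=\log(t)^\gamma$. An $N$-point procedure that is $\rho$-sparse and $a$-accurate on $\mathcal C$ exists if $0<\gamma<a/j$, and does not exist if $\gamma>a/j$.*
2. *Let $N\ge d+2$, $k=1+\lfloor D/(N-d-1)\rfloor$ and $\rho(t)=t^{\lambda-1}$. Such a procedure exists if $1<\lambda<\lambda_k$, even with error $O(\eta(t))$ almost surely, and does not exist if $\lambda>\lambda_k$.*

For example, when $d=2$ the critical exponent is $1.380\ldots$ for $N=4$, the golden ratio for $N\in\{5,6\}$, and $2$ for $N\ge7$.

**Theorem 2.** *Let $N=d+1$ and $\rho(t)=\exp(\gamma\sqrt{\log t\log\log t})$. An $N$-point procedure that is $\rho$-sparse and $a$-accurate on $\mathcal C_0$ exists if $0<\gamma<2\sqrt{a/(d+1)}$, and does not exist if $\gamma>2\sqrt{a/(d+1)}$.*

With $d+1$ points, the possibility of a second mode therefore reduces the critical factor from that of Theorem 2 to $\log(t)^a$.

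The next result puts no condition on individual gaps. Let $K(t)=\#\{p\ge1:t_p<t\}$.

**Corollary 1.** *For every $N$ and every $N$-point procedure that is $a$-accurate on $\mathcal C$, there is a problem in $\mathcal C$ for which $\liminf K(t)/\log_2\log t\ge1$ almost surely. If $N\ge D+d+2$ and $c>1$, some such procedure has $K(t)\le c\log_2\log t$ for all large $t$.*

### 3.3 Concentration of the support

**Theorem 3.** *Let $N\ge2$, $j=\lfloor d/(N-1)\rfloor$ and $\rho(t)=\log(t)^\gamma$. An $N$-point procedure that is $\rho$-sparse and $a$-concentrating on $\mathcal C$ exists if $0<\gamma<a/(j+1)$, and does not exist if $\gamma>a/(j+1)$. In the first case the Dirac mass at the centre converges at rate $r(t)$.*

## 4 Conclusion

The support size and the schedule of perturbed Bayesian inference can both be improved, by amounts that depend on the output required. For a distribution on the support, polylogarithmic ratios $t_{p+1}/t_p$ are the limit, however large the support is. For point estimates in multi-modal models, doubly exponential schedules are possible exactly when $N\ge d+2$.

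We do not decide what happens at the critical constants themselves. Theorems 1–3 concern schedules in which every late gap is long, and for schedules that mix long and short blocks we prove only Corollary 1. Finally, the results are asymptotic: the time needed to find the right mode can still be exponential in $d$.

# Supplementary Material: Proofs

## S1 Proof of the existence statements

### S1.1 A technical lemma

For the schedule (1) and $2t_{p-1}\le t\le t_p$, $p\ge2$, let $L(\theta)$ be the average of $\ell_\theta(Y_s)$ over $t_{p-1}<s\le t$. Write $\epsilon_p=|x_p-\theta_\star|$.

**Lemma S1.** *Assume B1 and B3, and let $\beta\in[1/4,1/2)$. Almost surely, for all such $(p,t)$,*
$$|\nabla L(\theta_\star)|\le C\eta(t),\qquad\|\nabla^2L(\theta_\star)+V\|\le Ct^{-\beta},\qquad\sup_U\|\nabla^3L\|\le C.$$
*Consequently, uniformly over $x,\,x+hv\in U$, the quotient with centre $x$ satisfies*
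$$y=-v^\top V(x-\theta_\star)-\tfrac h2v^\top Vv+O\big(\eta(t)+(|x-\theta_\star|+h)^2\big). \tag{S.1}$$

*Proof.* Since $t-t_{p-1}\ge t/2$, it suffices to bound sums that start at $s=1$. The score at $\theta_\star$ is centred, so the first bound is the law of the iterated logarithm. The third follows from the strong law for $m_3$.

Taylor's formula gives $\|\nabla^2\ell_{\theta_\star}\|\le C(m_1/h+hm_3)$ for all small $h$, and hence $\|\nabla^2\ell_{\theta_\star}\|\le C(m_1+\sqrt{m_1m_3})$. By Hölder's inequality this variable has moments of every order below two. The Marcinkiewicz–Zygmund strong law, with exponent $1/(1-\beta)$, gives the second bound.

For (S.1), integrate $\nabla L$ along the segment and use $t^{-\beta}e\le t^{-1/2}+e^2$. ∎

### S1.2 The local schemes

Let the parameters lie in the existence ranges of Theorems 1–3. For Theorem 3 we use Scheme I, but report and test $x_p$ throughout block $p$. The centres are updated as before.

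**Lemma S2.** *Almost surely there are $c>0$ and $p_0$ with the following property. If a scheme starts in a block $p_1\ge p_0$ from a pair with $|z-\theta_\star|\le h\le c$, then at all active times the reported estimate is within $r(t)$ of $\theta_\star$, and $\epsilon_p\le t_p^{-1/5}$.*

*Proof.* We work on the event of Lemma S1, with $c$ small and $p_0$ large. No constant below depends on $(p_1,z,h)$.

**Warm-up.** In a sweep we have $\eta(t)\le h'^2$. If $|x-\theta_\star|\le h'$, then (S.1) gives $\|\hat V-V\|\le Ch'$ and $|x'-\theta_\star|\le Ch'^2\le h'^{3/2}$. The hypothesis thus passes from each sweep to the next. In Schemes I and III, $t_{p+1}=t_p^{1+o(1)}$. Hence, in the first block $p$ after the warm-up,
$$\epsilon_p\le t_p^{-2/5+o(1)},\qquad\|\hat V-V\|\le t_p^{-1/5+o(1)}. \tag{S.2}$$

**Scheme I.** Suppose that $\epsilon_q\le t_q^{-3/8}$ for all blocks $q\le p$ after the warm-up. By (S.2) this holds for the first $j+1$ of them. By (S.1), an entry $\hat V_i$ measured in block $q$ has error $O(t_q^{-3/16})$. Every entry is a bounded number of blocks old, so $\|\hat V-V\|\le t_p^{-1/6}$.

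For $t\ge2t_{p-1}$, each record comes from one of the blocks $p-j,\dots,p$. By (S.1),
$$(\hat V(\hat\theta_t-\theta_\star))_i=g_i+(V(x^{(i)}-\theta_\star))_i+((\hat V-V)(x^{(i)}-\theta_\star))_i=O(\eta(t\wedge t_{p-j})),$$
because $3/8+1/6>1/2$. In particular $\epsilon_{p+1}\le C\eta_{p-j}\le t_{p+1}^{-3/8}$, which closes the induction.

For $j\ge1$ the error at every active time $t$ is therefore at most $C\eta(t)\log(t)^{\gamma j/2}$. This is at most $r(t)$ if $\gamma j<a$. For every $j\ge0$ we also have $\epsilon_p\le C\eta_p\log(t_p)^{\gamma(j+1)/2}$, which is at most $r_p$ if $\gamma(j+1)<a$.

**Scheme II.** Take $\beta=1/(2\lambda)\in(1/4,1/2)$. Expanding $L$ at $x_p$ gives
$$g=\nabla L(x_p)+O(t_p^{-1}),\qquad 2(g\cdot v_i-y)/h=V_i+O(\epsilon_p+t^{-\beta}).$$
Put $E_q=\max(\epsilon_q,t_{q-1}^{-1/2})$ and $\bar E_p=\max_{p-k<q\le p}E_q$, and note that $t_q^{-\beta}\le E_q$. As long as $\bar E_p$ is below a small constant $c_0\le1/2$, we obtain for $t\ge2t_{p-1}$
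$$|\hat\theta_t-\theta_\star|\le C\big(\eta(t)+\epsilon_p(\bar E_p+t^{-\beta})\big). \tag{S.3}$$
Hence $E_{p+1}\le C_1\max(\eta_p,E_p\bar E_p)$ for some $C_1\ge1$. The inequality $C_1E_q\le c_0$ holds in the first $k$ blocks, and this recursion preserves it.

Define $\alpha_q>0$ by $C_1E_q=t_{q-1}^{-\alpha_q/2}$, and let $\underline\alpha_p=\min_{p-k<q\le p}\alpha_q$. Since $\lambda<\lambda_k$, there is $\kappa>1$ with $\kappa^2<\lambda^{-1}+\lambda^{-k}$. Then $t_{p-1}t_{p-k}\ge t_p^{\kappa^2}$ for large $p$, so
$$\alpha_{p+1}\ge\min(1/\kappa,\ \kappa^2\underline\alpha_p).$$
Initially $\underline\alpha_p\ge1/\log t_{p_1+k}\ge\lambda^{-p_1}/C$. Every $k$ blocks this lower bound is multiplied by $\kappa^2$, until it reaches $1/\kappa$. That takes $O(p_1)$ blocks.

From then on $E_p\bar E_p\le t_p^{-\kappa/2}$, and so $\epsilon_{p+1}\le C\eta_p$. In later blocks $\epsilon_p\le t_p^{-\beta+o(1)}$, which gives $\epsilon_pt^{-\beta}\le\eta(t)$ because $\beta>1/4$. By (S.3), the error is at most $C\eta(t)\le r(t)$ at all active times.

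**Scheme III.** Let $\omega_p=\sqrt{\log t_p\log\log t_p}$. The derivative of $x\mapsto2\sqrt{x/\log x}$ is asymptotic to $(x\log x)^{-1/2}$, so (1) gives
$$p\sim(2/\gamma)\sqrt{\log t_p/\log\log t_p}. \tag{S.4}$$
Each index lies in $I_q$ periodically, with frequency $d/D=2/(d+1)$. Therefore
$$\log(1/\delta_{p,i})\sim\frac{a_1}{d+1}\,p\log\log t_p\sim\frac{2a_1}{\gamma(d+1)}\,\omega_p .$$
The last coefficient exceeds $\gamma/2$, while $\log(t_{p+1}/t_p)\sim\gamma\omega_p$. It follows that
$$r_p\delta_{p,i}=o(t_{p+1}^{-1/2}),\qquad\delta_{p,i}=t_p^{-o(1)},\qquad h_{p,i}=t_p^{-1/2+o(1)}. \tag{S.5}$$
Whenever $\epsilon_p\le t_p^{-3/8}$ and $\hat V$ is close to $V$, (2) and (S.1) give
$$|\hat\theta_t-\theta_\star|\le C\Big(\eta(t)+\epsilon_p\|\hat V-V\|+\max_{i\in I_p}h_{p,i}|\hat V_i-V_i|\Big). \tag{S.6}$$

Let $\hat V^p$ be the matrix in use for $s_p<t\le s_{p+1}$. We prove by induction that
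$$|\hat V^p_i-V_i|\le\delta_{p,i}\ \ (i\le D),\qquad\epsilon_p\le t_p^{-3/8},\qquad\epsilon_p\|\hat V^p-V\|\le t_p^{-1/2}. \tag{S.7}$$
This holds in the first block by (S.2). Assume it for $p$.

For $s_p<t\le t_p$, (S.6) bounds the error by $C(\eta(t)+t_p^{-1/2}\log(t_p)^{a_2/2})=o(r(t))$. So $\epsilon_{p+1}=o(r_p)$. This covers the times $t_p<t<2t_p$ and gives the second inequality of (S.7) for $p+1$.

For $2t_p\le t\le s_{p+1}$, (S.5) gives $\epsilon_{p+1}\|\hat V^p-V\|\le t_{p+1}^{-1/2}$. Moreover $h_{p+1,i}\delta_{p,i}\le t_{p+1}^{-1/2}\Lambda_{p+1}\le\eta(s_{p+1})$. By (S.6), the error at these times is at most $C\eta(t)$.

By (S.1), the update (3) in block $p+1$ then estimates $V_i$, $i\in I_p$, with error at most
$$\frac{C}{h_{p,i}}\Big(\eta_p+|\hat\theta_{s_{p+1}}-\theta_\star|+\epsilon_p\|\hat V^p-V\|\Big)\le\frac{C\eta_p}{h_{p,i}}\le\delta_{p+1,i},$$
where the last step uses $a_1<a_2$. This is the first inequality of (S.7) for $p+1$. The third follows from it and (S.5). ∎

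### S1.3 The restarts

*There is a last attempt.* An attempt covered by Lemma S2 always passes Test 1. In Scheme III it passes Test 2 by (S.1) and (S.5), if it starts late enough.

For the other schemes, consider one group in block $p$. For large $p$ and every $\vartheta$, the average of $\ell_\vartheta-\ell_{\theta_\star}$ exceeds $1/(2p)$ with probability at most $1/4$. For $\vartheta\notin U$ this follows from B1 and B2. For $\vartheta\in U$ it follows from Chebyshev's inequality, since $n_p/p^2\to\infty$.

The challengers are deterministic. By Hoeffding's inequality, this event occurs in more than half of the groups with probability at most $e^{-p/8}$, and hence for only finitely many $p$. Replacing $\theta_\star$ by $x_p$ changes each group average by at most
$$\epsilon_pn_p^{-1}\sum_{s\le t_p}m_1(Y_s)\le Cp\,t_p^{-1/5}\le1/(2p).$$
So a late attempt with $|z-\theta_\star|\le h\le c$ is never rejected. Such pairs occur infinitely often in the list, so almost surely there are finitely many attempts.

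*The last attempt is correct.* Its boxes have a common point $\theta_\infty$. The reported estimates are within $\sqrt d\,r(t)$ of $\theta_\infty$, and $x_p\to\theta_\infty$. It remains to show that $\theta_\infty=\theta_\star$.

Consider Schemes I and II. Fix $\vartheta\in\mathbb Q^d$ and a rational $\delta>0$. In a late active block with challenger $\vartheta$ and $M(\vartheta)\ge M(x_p)+\delta$, B2 and Hoeffding's inequality show that Test 2 rejects with conditional probability at least $1-e^{-p/8}$. Almost surely it therefore rejects in all but finitely many such blocks, for every $(\vartheta,\delta)$. If $\theta_\infty\ne\theta_\star$, then B1 and the continuity of $M$ on $U$ provide a pair $(\vartheta,\delta)$ with infinitely many such blocks. This is a contradiction.

Consider Scheme III. By B4 and Chebyshev's inequality, when $|x_p|\le R$ the final quotient $y_{p,i}$ differs from the corresponding difference quotient of $M$ by more than $1/p$ with conditional probability at most $C_Rp^2/t_p$. These bounds are summable. As Test 2 never rejects, $v_i\cdot\nabla M(\theta_\infty)=0$ for all $i$, and so $\theta_\infty=\theta_\star$.

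Finally, the analysis of Scheme II needs only $k$ consecutive late centres close to $\theta_\star$. It therefore applies eventually to the last attempt, and gives the error $O(\eta(t))$. This proves all the existence statements. The one in Corollary 1 is the case $k=1$. ∎

## S2 Preliminary results for the lower bounds

### S2.1 Two random families of problems

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. For $l\ge3$, put $b=2^{-l}$ and $\Gamma_l=\frac{b}{4d}\mathbb Z^d\cap B(0,3/4)$. Every point of $B(0,1/2)$ is within $b/4$ of $\Gamma_l$. For $z\in\Gamma_l$ and multi-indices $|\alpha|\le2$, define
$$\psi_{l,z,\alpha}(\theta)=b^3l^{-2}x^\alpha\chi(x)\quad\text{with } x=\frac{\theta-z}{b},\qquad G=\sum\xi_{l,z,\alpha}\psi_{l,z,\alpha},$$
where the coefficients $\xi$ are independent $\mathcal N(0,1)$ variables. Level $l$ has $O(2^{ld})$ terms with bounded overlap, and its largest coefficient is $O(\sqrt l)$ almost surely. So the series converges in $C^3$, and $G$ vanishes outside the unit ball.

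We use two feature maps.

- **Family 1:** $\phi(\theta)=\chi(\theta)(\theta,1)\in\mathbb R^{d+1}$ and $\mu^0=(0,1)$.
- **Family 2:** $\phi(\theta)=(\varphi(\theta_1),\dots,\varphi(\theta_d))$ and $\mu^0=0$. Here $\varphi$ is smooth and bounded, $\varphi'>0$, and $\varphi(x)=x$ on $[-1,1]$.

Draw $\mu\sim\mathcal N(\mu^0,I)$ independently of $\xi$, and let $\mu'$ be its first $d$ coordinates. Let $A$ be the event that $|\mu-\mu^0|$, $\sup|G|$, $\sup|\nabla G|$ and $\sup\|\nabla^2G\|$ are all at most $1/100$. Then $\mathbb P(A)>0$, because a far tail of the series is small with positive probability and is independent of the finitely many other terms.

On $A$ we define a problem with $Y=(X,X')$. Under $f_\theta$, the components $X\sim\mathcal N(\phi(\theta),I)$ and $X'\sim\text{Bernoulli}(e^{G(\theta)}/4)$ are independent. Under the true law, $X\sim\mathcal N(\mu,I)$ and $X'=1$. Up to terms free of $\theta$,
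$$\ell_\theta(Y)=\phi(\theta)\cdot X-\tfrac12|\phi(\theta)|^2+G(\theta),\qquad M(\theta)=-\tfrac12|\phi(\theta)-\mu|^2+G(\theta). \tag{S.8}$$
On the unit ball $M$ is strongly concave, and its maximizer satisfies
$$\theta_\star-\nabla G(\theta_\star)=\mu',\qquad|\theta_\star|\le1/50,\qquad M(\theta_\star)\ge-0.02.$$
Outside that ball $|\phi-\mu^0|^2\ge1/2$, so $M\le-0.24$. This gives B1. Assumption B2 holds because $\phi$ is bounded, and B3 follows from (S.8). Family 2 also satisfies B4, since $\nabla M=(D\phi)^\top(\mu-\phi)\ne0$ outside the unit ball.

Off $A$ we still run the procedure, on the log-ratios given by (S.8). From now on, $\mathbb P$ includes the draw of $(\mu,\xi)$. By Fubini's theorem, a property that holds almost surely for each problem holds almost surely on $A$.

Call block $p$ *exploring* if $\chi$ vanishes at some point of $Z_p$.

**Lemma S3.** *Let a procedure be $a$-accurate or $a$-concentrating on $\mathcal C$. For every problem of Family 1, almost surely infinitely many blocks are exploring.*

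*Proof.* For $n\ge4$, replace $\phi$ by $\phi+\phi(\cdot-ne_1)$ and $G$ by $G+\frac12\chi(\cdot-ne_1)$. The bounds above show that the new problem is in $\mathcal C$, with maximizer $ne_1+\mu'$. The two runs coincide until a support meets $B(ne_1,2)$. On the event that this never happens, the procedure cannot succeed for both problems. So almost surely each of these balls is met, while each support is finite. ∎

### S2.2 An information inequality

Let $\mathcal H$ be the Hilbert space of square-summable coefficient vectors $u=(u_\mu,u_\xi)$, with norm $\|u\|$. We associate with $u$ the function
$$u(\theta)=u_\mu\cdot\phi(\theta)+\sum u_{l,z,\alpha}\psi_{l,z,\alpha}(\theta).$$
On the unit ball, $\|\nabla^2u\|\le C\|u\|$. Call $u$ *parametric* if $u_\xi=0$. For $v\in\mathbb R^d$, let $[v]$ be the parametric element that equals $v\cdot\theta$ on the unit ball.

With $\min\emptyset=\infty$, define
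$$Q_p(u)=\min\{|x|^2:u-x\cdot\phi\text{ is constant on }Z_p\},\qquad|u|_p^2=\|u\|^2+\sum_{q\le p}(t_q-t_{q-1})Q_q(u).$$
The quantity $|u|_p$ measures how visible a change of the problem in direction $u$ is after $p$ blocks. It satisfies the triangle inequality, and
$$|u|_p\le\sqrt{2t_p}\,\|u\|\ \text{ if $u$ is parametric},\qquad|u|_p=|u|_{p-1}\ \text{ if $u$ is constant on }Z_p. \tag{S.9}$$

**Lemma S4.** *Let the procedure be $a$-accurate on the family considered. Almost surely on $A$, for all large $p$ and all $u\in\mathcal H$,*
$$|\nabla u(\theta_\star)|\le Cr_p|u|_p. \tag{S.10}$$
*Suppose instead that $\xi$ is set to zero and the procedure is $a$-concentrating and $\rho$-sparse. Then (S.10) holds for parametric $u$, with $r(t_p\rho(t_p))$ in place of $r_p$.*

*Proof.* The vector $W=(\mu-\mu^0,\xi,X_1-\mu,X_2-\mu,\dots)$ has independent standard normal coordinates. Each log-ratio is an affine function of $W$, whose square-summable coefficients are determined by the seed and the earlier log-ratios. Condition on the log-ratios one at a time. Given $\mathcal F_t$, the vector $W$ is then Gaussian, and its covariance is the projection $P_t$ onto the orthogonal complement of the coefficient vectors used so far.

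Let $|u|_p<\infty$ and let $x_q$ attain $Q_q(u)$. Extend $u$ by giving the value $-x_q$ to $X_s-\mu$ for each $s$ in block $q\le p$, and the value zero for $s>t_p$. By (S.8), the extended vector is orthogonal to all the coefficient vectors up to time $t_p$. So it lies in the range of $P_{t_p}$, and its norm is $|u|_p$.

Let $\bar\theta_t$ be the projection of $\hat\theta_t$ onto the unit ball. Fix $i\le d$ and put $R_t=(\mu'-\bar\theta_t+\nabla G(\bar\theta_t))_i$. Given $\mathcal F_t$, this variable is Gaussian, with standard deviation $\sigma_t$ say. The previous paragraph and the Cauchy–Schwarz inequality give
$$|\partial_iu(\bar\theta_{t_p})|\le\sigma_{t_p}|u|_p .$$
Let $\tau$ be the first $t\ge2$ with $\sigma_t\ge n^2r(t)$. The bound on a Gaussian density gives $\mathbb P(\tau<\infty,\ |R_\tau|\le nr(\tau))\le1/n$. Hence
$$\mathbb P\Big(A,\ \sup_t\sigma_t/r(t)=\infty\Big)\le\frac1n+\mathbb P\Big(A,\ \sup_t|R_t|/r(t)>n\Big).$$
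On $A$ we have $|R_t|\le2|\hat\theta_t-\theta_\star|=O(r(t))$, so the right side tends to zero as $n\to\infty$. Thus $\sigma_t=O(r(t))$ almost surely on $A$. Since $|\nabla u(\theta_\star)-\nabla u(\bar\theta_{t_p})|\le Cr_p\|u\|$, (S.10) follows.

In the second case $\theta_\star=\mu'$. Given $\mathcal F_{t_p}$, the $N$ variables $\mu_i-\theta_i$, $\theta\in Z_{p+1}$, are Gaussian with a common standard deviation. The smallest of their absolute values is $O(r(t_p\rho(t_p)))$. The same stopping argument applies along the times $t_p$, with $N/n$ in place of $1/n$. ∎

### S2.3 Anti-concentration and local quadratics

**Lemma S5.** *Let $g_p:\mathbb R^d\to\mathbb R^d$ be $\mathcal F_{t_p}$-measurable affine maps with linear parts $H_p$. Almost surely on $A$, for all large $p$,*
$$|g_p(\theta_\star)|\ge p^{-2}t_p^{-1/2}\|H_p\|,\qquad\operatorname{dist}(\theta_\star,Z_1\cup\dots\cup Z_{p+1})\ge p^{-3}t_p^{-1/2}.$$

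*Proof.* Let the unit vector $v$ and the number $c$ be $\mathcal F_{t_p}$-measurable. On $\{t_p=t\}$, condition on $\xi$, the seed and $X_1,\dots,X_t$. These determine $\mathcal F_t$, and they leave $\mu'$ Gaussian with covariance $I/(1+t)$.

When $G$ satisfies the bounds in $A$, the map $\Phi=\mathrm{id}-\nabla G$ is a diffeomorphism of $\mathbb R^d$, and the Jacobian of $\Phi^{-1}$ is symmetric and at least $I/2$. So $v\cdot\Phi^{-1}(\mu')$ increases with slope at least $1/2$ as $\mu'$ moves in direction $v$. Conditioning also on the component of $\mu'$ orthogonal to $v$, and summing over $t$, gives
$$\mathbb P\big(A,\ |v\cdot\theta_\star-c|\le\epsilon t_p^{-1/2}\big)\le3\epsilon.$$
For the first claim, take $\epsilon=p^{-2}$ and a top right singular vector of $H_p$. For the second, take $\epsilon=p^{-3}$ and $v=e_1$ for each of the $N(p+1)$ points. The Borel–Cantelli lemma completes the proof. ∎

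Given $l$, $z\in\Gamma_l$, a point $x$ and a symmetric matrix $H$, let $w_H\in\mathcal H$ be the combination of the $\psi_{l,z,\alpha}$, $|\alpha|\le2$, such that
$$w_H(\theta)=\tfrac12(\theta-x)^\top H(\theta-x)\,\chi((\theta-z)/b).$$
It vanishes outside $B(z,2b)$. If $x\in B(z,b)$, then
$$\|w_H\|\le Cl^2b^{-1}\|H\|,\qquad\sup|w_H|\le Cb^2\|H\|. \tag{S.11}$$

In the remaining sections we argue on a path in $A$ on which the relevant almost sure statements hold.

## S3 Proof of the lower bounds in Theorem 1(1) and Theorem 3

Use Family 1. Let $j\ge1$ and let $p$ be a late exploring block. Requiring a parametric element $u=(v,c)\in\mathbb R^{d+1}$ to be constant on each of $Z_{p-j+1},\dots,Z_p$ imposes $j(N-1)\le d$ linear equations. If $\chi$ vanishes on all of $Z_p$, the equations for $Z_p$ are void, and we replace them by $c=0$. In both cases there is a solution with $\|u\|=1$.

If $\chi(\theta)>0$ for some $\theta\in Z_p$, then $u(\theta)=0$, because the block is exploring. Hence $c=-v\cdot\theta$ with $|\theta|\le2$. So $|c|\le2|v|$ in both cases, and $|v|\ge1/\sqrt5$.

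By (S.9), $|u|_p\le\sqrt{2t_{p-j}}$. For an $a$-accurate procedure, (S.10) now gives
$$t_p/t_{p-j}\le C\Lambda_p .$$
By Lemma S3 this holds for infinitely many $p$. Along them $\log t_{p-j}\sim\log t_p$, while sparsity gives $t_p/t_{p-j}\ge\log(t_{p-j})^{\gamma j}$. Thus $\gamma j\le a$.

For Theorem 3, use the second part of Lemma S4 with the same $u$, or with $u=[e_1]$ if $j=0$. It gives $t_p\rho(t_p)/t_{p-j}\le C\Lambda_p$ infinitely often, and so $\gamma(j+1)\le a$. ∎

## S4 Proof of the lower bounds in Corollary 1 and Theorem 1(2)

Use Family 1. Let $b_p=2^{-l_p}$ be the largest power of two not exceeding $p^{-3}t_p^{-1/2}/4$. Choose $z\in\Gamma_{l_p}$ within $b_p/4$ of $\theta_\star$, and let $u$ be the unit vector with function $\psi_{l_p,z,e_1}$. By Lemma S5 it vanishes on $Z_1,\dots,Z_{p+1}$, so $|u|_{p+1}=1$. Then (S.10) gives
$$b_p^2\,l_p^{-2}\le Cr_{p+1}. \tag{S.12}$$
Therefore $(1-o(1))\log t_{p+1}\le2\log t_p+12\log p$, and $\log t_p\le(2+o(1))^p$. This proves Corollary 1.

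Now let the procedure be $t^{\lambda-1}$-sparse with $\lambda>1$, so that $p=O(\log\log t_p)$. The last inequality gives $\lambda\le2$, which settles $k=1$. Let $k\ge2$, and write $\lesssim$ for an inequality up to a factor $C\log(t_p)^C$.

**Step 1: a change that the last $k-1$ supports confuse with linear functions.** Put $b=b_{p-k}$ and $x=\bar\theta_{t_{p-1}}$, and let $z$ be a point of $\Gamma_{l_{p-k}}$ nearest to $x$. Since $k\ge2$, we have $r_{p-1}=o(b)$. For large $p$, both $x$ and $\theta_\star$ therefore lie in $B(z,b)$. By Lemma S5, $B(z,2b)$ misses $Z_1,\dots,Z_{p-k+1}$.

Consider the elements $w=w_H+c\chi$, where $\chi$ stands for the parametric element $(0,1)$. By (S.9) and (S.11),
$$|w|_{p-k+1}\lesssim S:=\|H\|\,t_{p-k}^{1/2}+|c|\,t_{p-k+1}^{1/2},\qquad|\nabla w(\theta_\star)|\le Cr_{p-1}\|H\|.$$
We require $u_q=w+[v_q]$ to be constant on $Z_q$ for $q=p-k+2,\dots,p$. This homogeneous linear system has $D+1+(k-1)d$ unknowns $(H,c,(v_q))$. The number of equations is $(k-1)(N-1)\le(k-1)d+D$, by the definition of $k$. So there is a nonzero solution, which we choose $\mathcal F_{t_{p-1}}$-measurably.

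**Step 2: the change remains hard to see.** Suppose that $|w|_{q-1}\lesssim S$, as is the case for $q=p-k+2$. By (S.10) and (S.9),
$$|v_q|\le Cr_q|u_q|_q+Cr_{p-1}\|H\|,\qquad|u_q|_q=|u_q|_{q-1}\le|w|_{q-1}+\sqrt{2t_{q-1}}\,|v_q|<\infty.$$
Substitute the first inequality into the second. Since $\sqrt{t_{q-1}}\,r_q\to0$ and $\sqrt{t_{q-1}}\,r_{p-1}\lesssim1$, we obtain
$$|u_q|_q\lesssim S,\qquad|v_q|\lesssim r_qS+r_{p-1}\|H\|. \tag{S.13}$$
If $q\le p-1$, it follows that $|w|_q\le|u_q|_q+\sqrt{2t_q}\,|v_q|\lesssim S$. By induction, (S.13) holds up to $q=p$. In particular $S>0$, since otherwise the whole solution would vanish.

**Step 3: an exploring block rules out the constant term.** Let block $p$ be exploring. The function $\chi$ cannot vanish on all of $Z_p$. Otherwise (S.9) and (S.10), applied to $[e_1]$, would give $1\le Cr_p\sqrt{t_{p-1}}$, which fails for large $p$.

So $u_p(\theta)=0$ at some $\theta$ with $\chi(\theta)>0$. As $w_H$ is supported where $\chi=1$, (S.11) gives
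$$|c|\le2|v_p|+Cb^2\|H\|.$$
Multiply by $t_{p-k+1}^{1/2}$ and use (S.13). The factor $t_{p-k+1}^{1/2}r_p$ is at most a negative power of $t_p$. Also $t_{p-k+1}^{1/2}r_{p-1}\lesssim1$, and $t_{p-k+1}^{1/2}b^2\lesssim1$ by (S.12). Hence $|c|\,t_{p-k+1}^{1/2}-S/2\lesssim\|H\|$. This shows that $S\lesssim\|H\|\,t_{p-k}^{1/2}$, and that $H\ne0$.

**Step 4: conclusion.** We have $\nabla u_p(\theta_\star)=H(\theta_\star-x)+v_p$, and this affine map is $\mathcal F_{t_{p-1}}$-measurable. Lemma S5, (S.10) and (S.13) give
$$\|H\|\,t_{p-1}^{-1/2}\lesssim|\nabla u_p(\theta_\star)|\lesssim r_pS\lesssim\|H\|\,t_p^{-1/2}t_{p-k}^{1/2}.$$
By Lemma S3, $t_p\lesssim t_{p-1}t_{p-k}$ therefore holds for infinitely many $p$. Sparsity gives $t_{p-1}t_{p-k}\le t_p^{1/\lambda+1/\lambda^k}$. So $\lambda^{-1}+\lambda^{-k}\ge1$, that is, $\lambda\le\lambda_k$. ∎

## S5 Proof of the lower bound in Theorem 2

Use Family 2, and recall that $\omega_p=\sqrt{\log t_p\log\log t_p}$. Sparsity gives $\sqrt{t_{p-1}}\,r_p\to0$. By the computation leading to (S.4), it also gives
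$$p\log\log t_p\le(2/\gamma+o(1))\,\omega_p. \tag{S.14}$$

**Step 1: each late block measures $d$ numbers that were already nearly known.** If $[v]$ is constant on $Z_p$, then $|v|\le Cr_p\sqrt{t_{p-1}}\,|v|$ by (S.9) and (S.10). So $v=0$ for $p>p_0$, say. Constancy on $d+1$ points amounts to $d$ equations. For $p>p_0$ there is therefore a unique linear map $T_p:\mathcal H\to\mathbb R^d$ such that $u-[T_pu]$ is constant on $Z_p$. Moreover $Q_p(u)=|T_pu|^2$.

Apply (S.10) to $u$ at index $p-1$ and to $u-[T_pu]$ at index $p$. This gives
$$|T_pu|\le Cr_{p-1}|u|_{p-1}+Cr_p\big(|u|_{p-1}+\sqrt{2t_{p-1}}\,|T_pu|\big).$$
After enlarging $p_0$, we obtain
$$|T_pu|\le Cr_{p-1}|u|_{p-1},\qquad p>p_0. \tag{S.15}$$

**Step 2: a determinant bound.** By Lemma S5, $\theta_\star$ is not in $Z_1\cup\dots\cup Z_{p_0}$. Fix $(l,z)$ such that $\theta_\star\in B(z,b)$ and $B(z,2b)$ misses these supports. Take $x=z$, and let $\mathcal U$ be the $(D+d)$-dimensional space of elements $w_H+[v]$. On $\mathcal U$ the quadratic form $|\cdot|_p^2$ is finite and positive definite. Let $J_p$ be its matrix in an orthonormal basis.

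The increment $J_p-J_{p-1}$ has rank $d$. By (S.15) it is at most $Ct_pr_{p-1}^2J_{p-1}$. Hence
$$\frac{\det J_p}{\det J_{p-1}}\le\Big(\frac{C\Lambda_{p-1}t_p}{t_{p-1}}\Big)^d,\qquad\text{and so}\qquad\det J_p\le t_p^d\,(C\Lambda_p)^{dp}.$$
On the other hand, $|[v]|_p^2\ge(t_p-t_{p_0})|v|^2$. By the Courant–Fischer theorem, the $d$ largest eigenvalues of $J_p$ are at least $t_p/2$ for large $p$. The smallest eigenvalue $\kappa_p$ is at most the geometric mean of the remaining $D$, so $\kappa_p\le(C\Lambda_p)^{dp/D}$. With (S.14),
$$\log\kappa_p\le\Big(\frac{4a}{\gamma(d+1)}+o(1)\Big)\omega_p. \tag{S.16}$$

**Step 3: conclusion.** Let $w=w_H+[v]$ be a unit eigenvector for $\kappa_p$. By (S.10) and (S.16),
$$|H(\theta_\star-z)+v|\le Cr_p\sqrt{\kappa_p}\to0.$$
Since $\|w\|=1$, the norm $\|H\|$ stays bounded away from zero.

Put $u=w-[T_{p+1}w]$. By (S.9) and (S.15), $|u|_{p+1}=|u|_p\le C\sqrt{\Lambda_p\kappa_p}$. For each fixed $(l,z)$, the element $u$ can be chosen $\mathcal F_{t_p}$-measurably, with $u=0$ when it is undefined. There are countably many pairs $(l,z)$, so Lemma S5 applies to all of them at once. The gradient of $u$ is affine on $B(z,b)$ with linear part $H$, and hence
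$$p^{-2}t_p^{-1/2}\|H\|\le|\nabla u(\theta_\star)|\le Cr_{p+1}\sqrt{\Lambda_p\kappa_p}\le Cr(t_p\rho(t_p))\sqrt{\Lambda_p\kappa_p}.$$
Thus $\rho(t_p)\le Cp^4\Lambda_p^2\kappa_p$. Take logarithms, divide by $\omega_p$ and use (S.16). This gives $\gamma\le4a/(\gamma(d+1))$, that is, $\gamma\le2\sqrt{a/(d+1)}$. ∎
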